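\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ark}{ark}
\DeclareMathOperator{\mrk}{mrk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On sets of matrices of exponential finite free rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The finite free rank of a finite free algebraic set of complex $n\times n$
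matrices is the least number of matrices that generate it under the double
finite free complement. Arizmendi, Lehner and Rosenmann proved a factorial
upper bound for the additive rank and suggested that the true order is
$O(n^2)$. We show that the maximal rank, additive or multiplicative, lies
between $\varphi^{2n-o(n)}$ and $4^n$, where $\varphi^2=2.618\ldots$ is the
square of the golden ratio. For sets of diagonal matrices it is $2^n$ up to a
polynomial factor. If $n$ is even and complements are taken within the
Hermitian matrices, the additive rank can still be $2^{\Omega(\sqrt n)}$.
On the other hand, irreducible sets have additive rank at most $n^2$, and for
$n\ge2$ the set of all matrices has additive rank $n+1$ or $n+2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The finite free convolutions $\boxplus$ and $\boxtimes$ of Marcus, Spielman and
Srivastava \cite{MSS} give the expected characteristic polynomial of the sum
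and of the product of two randomly rotated matrices. It may happen that
$\chi_{A+B}=\chi_A\boxplus\chi_B$ holds with no averaging at all, and then $A$
and $B$ are said to be in additive finite free position (FFP). Such pairs were
considered by Marcus \cite{Marcus}. More recently, Ueda \cite{Ueda} determined
when two maximal abelian $*$-subalgebras of the matrix algebra are in FFP.

Arizmendi, Lehner and Rosenmann \cite{ALR} attached to every set $\mc A$ of
matrices its complement $\mc A^\boxplus$, which consists of the matrices in FFP
with all members of $\mc A$. They defined the rank $\ark(\mc V)$ of a set
$\mc V=\mc V^{\boxplus\boxplus}$ as the least size of a set $\mc A$ with
$\mc A^{\boxplus\boxplus}=\mc V$. It is the number of members of $\mc V$ needed
to decide whether a matrix is in FFP with the whole of $\mc V$. They proved
\begin{equation}\label{eq:old}
\ark(\mc V)\le\sum_{k=1}^{n-1}k!\binom nk^2
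\end{equation}
in \cite[Proposition 3.6]{ALR}. In \cite[Remark 3.7]{ALR} they suggested that
the rank is $O(n^2)$, and perhaps even that
$\ark(\mc V)+\ark(\mc V^\boxplus)=n^2-1$, an identity which they proved for
$n=2$. We know of no later improvement of \eqref{eq:old} and of no earlier
superquadratic lower bound.

Here we show that \eqref{eq:old} can be improved to an exponential bound and
that no subexponential bound is possible. With $\varphi=(1+\sqrt5)/2$, we prove
\begin{equation}\label{eq:main}
\varphi^{\,2n-O(n^{2/3}\log n)}\le\max_{\mc V}\ark(\mc V)
\le\binom n{\lfloor n/2\rfloor}^2-1 .
\end{equation}
The base of the exponential is not determined by \eqref{eq:main}, but we do
determine it for sets of diagonal matrices: for $n\ge4$ and an absolute constant
$c>0$,
\begin{equation}\label{eq:maindiag}
c\,\frac{2^n}{n^{7/2}}\le\max_{\mc V\text{ diagonal}}\ark(\mc V)
\le\binom n{\lfloor n/2\rfloor}-1 .
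\end{equation}

Several of our tools come from elsewhere. Bounding a number of polynomial
conditions by the dimension of their span is the argument behind Helly-type
theorems for hypersurfaces \cite{DF}, and it is also the proof of
\eqref{eq:old}. We combine it with exterior algebra, as in Lov\'asz's extension
\cite{Lovasz} of the two families theorem of Bollob\'as \cite{Bollobas}, and
with the $\mathfrak{sl}_2$ method of Sperner theory \cite{Proctor}. The
encoding of sums over paths by determinants goes back to Valiant
\cite{Valiant}. The remaining sources are named where they are used.

Section~\ref{sec:def} fixes the terminology and gives a criterion for large
rank.

Section~\ref{sec:upper} contains the upper bounds in \eqref{eq:main} and
\eqref{eq:maindiag}. We also show there that the quadratic bound is true for
irreducible sets, and that the identity with $n^2-1$ fails for every $n\ge3$.

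In Section~\ref{sec:lower} we construct the sets of diagonal and of triangular
matrices that give the lower bounds. These constructions use nilpotent
matrices. A different one gives the lower bound $2^{\Omega(\sqrt n)}$, for even
$n$, when only Hermitian matrices are admitted.

In Section~\ref{sec:mult} we prove the analogues of \eqref{eq:main} and
\eqref{eq:maindiag} for the multiplicative convolution.

\section{The additive finite free rank}\label{sec:def}

We write $\mc M_n$ for the complex $n\times n$ matrices, and $\mc S_n$,
$\mc D_n$, $\mc R_n$, $\mc H_n$ for the scalar, diagonal, upper triangular and
Hermitian ones. The matrix units are $E_{ij}=e_ie_j^T$, and
$[n]=\{1,\dots,n\}$. The additive convolution of polynomials of degree $n$ is
\begin{equation}\label{eq:conv}
(p\boxplus q)(x)=\frac1{n!}\sum_{k=0}^np^{(k)}(x)\,q^{(n-k)}(0).
\end{equation}
It is symmetric and bilinear, it commutes with translations of either argument,
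and $x^n$ is its neutral element.

\begin{definition}[\cite{ALR}]
Matrices $A,B\in\mc M_n$ are in \textbf{additive FFP} if
$\chi_{A+B}=\chi_A\boxplus\chi_B$. The \textbf{complement} $\mc A^\boxplus$ of
$\mc A\subseteq\mc M_n$ is the set of matrices in additive FFP with every member
of $\mc A$. A set of the form $\mc A^\boxplus$ is an additive finite free affine
algebraic set; we call it \textbf{closed} for short. A set $\mc A$
\textbf{generates} the closed set $\mc V$ if $\mc A^{\boxplus\boxplus}=\mc V$,
and the \textbf{rank} $\ark(\mc V)$ is the least size of a generating set.
\end{definition}

Until Section~\ref{sec:mult}, FFP means additive FFP. The following facts are
immediate from the definitions.

\begin{remarks}\label{rem:basic}
\leavevmode
\begin{enumerate}
\item Intersections of closed sets are closed. A set $\mc A$ generates the
closed set $\mc V$ if and only if $\mc A\subseteq\mc V$ and
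$\mc A^\boxplus=\mc V^\boxplus$.
\item FFP is preserved by simultaneous conjugation and by adding a scalar matrix
to $A$ or to $B$.
\item If $B$ is nilpotent, then FFP means that $\chi_{A+B}=\chi_A$.
\item The coefficients of $x^n$ and $x^{n-1}$ in $\chi_{A+B}$ and
$\chi_A\boxplus\chi_B$ always agree, so FFP is given by $n-1$ equations. The
equation from $x^{n-2}$ is
\begin{equation}\label{eq:trace}
\Tr(AB)=\tfrac1n\Tr A\,\Tr B .
\end{equation}
In particular, if $A$ is in FFP with $E_{ji}$ and $i\ne j$, then $a_{ij}=0$.
\end{enumerate}
\end{remarks}

\begin{lemma}\label{lem:criterion}
Let $\mc V$ be closed and let $B_1,\dots,B_N\notin\mc V^\boxplus$. Suppose that
every $A\in\mc V$ is in FFP with all but at most one of the $B_j$. Then
$\ark(\mc V)\ge N$.
\end{lemma}

\begin{proof}
If $\mc A\subseteq\mc V$ has fewer than $N$ members, then some $B_j$ lies in
$\mc A^\boxplus$. Hence $\mc A^\boxplus\ne\mc V^\boxplus$.
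\end{proof}

\section{Upper bounds for the additive rank}\label{sec:upper}

\subsection{Arbitrary sets}

\begin{theorem}\label{thm:upper}
Every $\mc V\subseteq\mc M_n$ has a subset $\mc A$ with
$\mc A^\boxplus=\mc V^\boxplus$ and
$|\mc A|\le\binom n{\lfloor n/2\rfloor}^2-1$. If $\mc V\subseteq\mc D_n$, one
can take $|\mc A|\le\binom n{\lfloor n/2\rfloor}-1$. In particular, these bounds
hold for $\ark(\mc V)$ when $\mc V$ is closed.
\end{theorem}

\begin{proof}
Let $F$ be the space of polynomials on $\mc M_n$ spanned by all minors,
including the empty minor $1$. Put
$(\partial f)(B)=\frac{d}{dt}f(B+tI)|_{t=0}$. This is a nilpotent operator on
$F$, and we first compute the dimension of its kernel.

Consider the span of the maximal minors of a generic $n\times2n$ matrix
$(X\mid Y)$. The substitution $X=I$, $Y=B$ takes these minors bijectively, up to
sign, to the minors of $B$, which are linearly independent. So this span is
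identified with $F$. By the Cauchy--Binet formula, $SL_2(\CC)$ acts on it
through linear substitutions in the pair $(X,Y)$. The minors of $B$ of order $k$
have weight $n-2k$, and $\partial$ generates the subgroup
$(X,Y)\mapsto(X,Y+tX)$. Each irreducible summand contributes one dimension to
$\ker\partial$, and one dimension to the sum of the weight spaces of weights $0$
and $1$. Therefore
\[
\dim\ker\partial=\binom n{\lfloor n/2\rfloor}^2 .
\]

For $A\in\mc M_n$ define
$\Delta_A(B)=\chi_{A+B}(0)-(\chi_A\boxplus\chi_B)(0)$. Both terms are linear
combinations of minors of $B$, so $\Delta_A\in F$. Moreover,
\[
\chi_{A+B}(x)-(\chi_A\boxplus\chi_B)(x)=\Delta_A(B-xI)
=\sum_{j\ge0}\frac{(-x)^j}{j!}(\partial^j\Delta_A)(B).
\]
Thus $\mc V^\boxplus$ is the zero set of the space $M$ spanned by all
$\partial^j\Delta_A$ with $A\in\mc V$ and $j\ge0$.

Choose $A_1,\dots,A_r\in\mc V$ so that the classes of the $\Delta_{A_i}$ form a
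basis of $M/\partial M$, and let $M'$ be the span of the
$\partial^j\Delta_{A_i}$. Then
$M=M'+\partial M=M'+\partial^2M=\dots=M'$. Hence
$\{A_1,\dots,A_r\}^\boxplus=\mc V^\boxplus$. Finally,
$r=\dim(M\cap\ker\partial)$. All members of $M$ vanish at $B=0$, so $M$ does not
contain the constant $1\in\ker\partial$. This proves the first bound.

If $A$ is diagonal, then $\Delta_A$ lies in the span of the principal minors.
These correspond to the maximal minors of $(X\mid Y)$ that use, for each $i$,
exactly one of the $i$-th columns of $X$ and $Y$. By multilinearity their span
is $SL_2(\CC)$-invariant. The kernel of $\partial$ on it has dimension
$\binom n{\lfloor n/2\rfloor}$, and the same argument applies.
\end{proof}

\subsection{Irreducible sets}

\begin{lemma}\label{lem:generic}
Let $\mc X\subseteq\mc M_n$ be an irreducible algebraic set and let $\mc Y$ be a
constructible set of traceless matrices. Suppose that $\mc X\cap\{B\}^\boxplus$
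has codimension at least $e$ in $\mc X$ for every $B\in\mc Y$. If $re\ge n^2$,
then there are $A_1,\dots,A_r\in\mc X$ with
$\{A_1,\dots,A_r\}^\boxplus\cap\mc Y=\emptyset$.
\end{lemma}

\begin{proof}
The tuples $(B,A_1,\dots,A_r)\in\mc Y\times\mc X^r$ in which $B$ is in FFP with
every $A_i$ form a set of dimension at most
$n^2-1+r(\dim\mc X-e)<\dim\mc X^r$. This set cannot project onto $\mc X^r$.
\end{proof}

\begin{proposition}\label{pr:components}
A closed set $\mc V\subseteq\mc M_n$ with $q$ irreducible components satisfies
$\ark(\mc V)\le qn^2$.
\end{proposition}

\begin{proof}
For each component $\mc X$, apply Lemma~\ref{lem:generic} with $e=1$ to the
traceless matrices outside $\mc X^\boxplus$. By Remarks~\ref{rem:basic}(2), we
get at most $n^2$ members of $\mc X$ whose complement is $\mc X^\boxplus$.
\end{proof}

\begin{theorem}\label{thm:sum}
Let $n\ge2$. Every closed set $\mc V\subseteq\mc M_n$ satisfies
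\[
\ark(\mc V)+\ark(\mc V^\boxplus)\ge n+1 .
\]
For the complementary pair $(\mc S_n,\mc M_n)$ we have $\ark(\mc S_n)=0$ and
$\ark(\mc M_n)\in\{n+1,n+2\}$.
\end{theorem}

\begin{proof}
Let $r=\ark(\mc V)$ and $r'=\ark(\mc V^\boxplus)$. The traceless members of
$\mc V^\boxplus$ form a nonempty set defined by $r(n-1)$ equations, so its
dimension is at least $n^2-1-r(n-1)$. The same holds for $\mc V$ with $r'$. By
\eqref{eq:trace}, the linear spans of these two sets are orthogonal for the
trace form, which is nondegenerate on the traceless matrices. So the two
dimensions add up to at most $n^2-1$, and $(r+r')(n-1)\ge n^2-1$.

The empty set generates $\mc M_n^\boxplus=\mc S_n$, so it remains to prove
$\ark(\mc M_n)\le n+2$. Since $(n+2)(n-1)\ge n^2$, Lemma~\ref{lem:generic}
reduces this to showing that $\{B\}^\boxplus$ has codimension at least $n-1$ for
every traceless $B\ne0$.

Write $\chi_A=\sum_ka_kx^{n-k}$. For $2\le k\le n$, the coefficient of $x^{n-k}$
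in $\chi_{A+B}-\chi_A\boxplus\chi_B$ has degree at most $k-1$ in $A$. Its part
of degree $k-1$ comes from $-\Tr(B\operatorname{adj}(xI-A))$, because $\Tr B=0$,
and equals
\[
-\Tr\big(B(A^{k-1}+a_1A^{k-2}+\dots+a_{k-1}I)\big).
\]
The common zeros of these forms are the cone
\[
Z_B=\{A:\Tr(BA^j)=0\text{ for }1\le j\le n-1\}.
\]
Intersecting the projective closure of $\{B\}^\boxplus$ with the hyperplane at
infinity gives $\dim\{B\}^\boxplus\le\dim Z_B$.

The dimension of the cone $Z_B$ is upper semicontinuous in $B$, and it does not
change if $B$ is conjugated or rescaled. As $B$ is not scalar, we may assume
that $b_{1n}=1$. The rescaled conjugates $(t^{n-1+i-j}b_{ij})$ tend to $E_{1n}$
as $t\to0$, so $\dim Z_B\le\dim Z_{E_{1n}}$. Every $A\in Z_{E_{1n}}$ has an
invariant subspace that contains $e_1$ and lies in $\ker e_n^T$. Such subspaces
of dimension $d$ form a family of dimension $(d-1)(n-1-d)$, and invariance
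imposes $d(n-d)$ independent linear conditions on $A$. The difference of these
two numbers is $n-1$, as required.
\end{proof}

Since $n+2<n^2-1$ for $n\ge3$, the identity
$\ark(\mc V)+\ark(\mc V^\boxplus)=n^2-1$ holds for all closed $\mc V$ in no
dimension $n\ge3$.

\section{Sets of large additive rank}\label{sec:lower}

\subsection{Test matrices}

Let $\mc L\subseteq\mc M_n$ be an algebra of the form
$\mc R_{m_1}\oplus\dots\oplus\mc R_{m_q}$, that is, block diagonal with upper
triangular blocks. The case of $1\times1$ blocks is $\mc D_n$.

\begin{lemma}\label{lem:closed}
The algebra $\mc L$ is closed.
\end{lemma}

\begin{proof}
Suppose that $E_{ij}\notin\mc L$, so that $i\neq j$. The resolvent of
$A\in\mc L$ takes values in $\mc L$, hence
\[
\chi_{A+E_{ji}}(x)=\chi_A(x)\big(1-e_i^T(xI-A)^{-1}e_j\big)=\chi_A(x).
\]
Thus $E_{ji}\in\mc L^\boxplus$, and Remarks~\ref{rem:basic}(4) gives
$\mc L^{\boxplus\boxplus}\subseteq\mc L$.
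\end{proof}

\begin{definition}
For $i\ne j$, the \textbf{arc step} on $(i,j)$ is the pair of vectors
$(u,v)=(e_i,e_j)$, and the \textbf{difference step} on $(i,j)$ is
$(u,v)=(e_i+e_j,\,e_i-e_j)$. The support of either step is $\{i,j\}$. A
\textbf{test} for $\mc L$ is a nonempty sequence $\tau=((u_a,v_a))_{a=1}^k$ of
steps with pairwise disjoint supports such that
\begin{equation}\label{eq:test}
u_a^TXv_b=0\qquad\text{for all }X\in\mc L\text{ and }a>b .
\end{equation}
With $u_{k+1}=u_1$, put
\[
B_\tau=\sum_{a=1}^kv_au_{a+1}^T,\qquad
f_\tau(X)=\sum_\pi\prod_{[a,b]\in\pi}u_a^TXv_b ,
\]
where $\pi$ runs over the partitions of $[k]$ into intervals.
\end{definition}

\begin{lemma}\label{lem:test}
We have $B_\tau^2=0$ and $\det(I-XB_\tau)=1-f_\tau(X)$ for $X\in\mc L$.
Consequently, $A\in\mc L$ is in FFP with $B_\tau$ if and only if the rational
function
\[
T_\tau(A):=f_\tau\big((xI-A)^{-1}\big)
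\]
is zero.
\end{lemma}

\begin{proof}
All the products $u_a^Tv_b$ vanish, so $B_\tau^2=0$. Let $G$ be the $k\times k$
matrix with entries $G_{ab}=u_a^TXv_b$, and let $C$ be the cyclic permutation
matrix with $C_{a,a+1}=1$. Sylvester's determinant identity gives
$\det(I-XB_\tau)=\det(I_k-GC)$.

By \eqref{eq:test}, the weighted digraph of $GC$ has only the edges $a\to b+1$
with $a\le b$, of weight $G_{ab}$, where $k+1$ is read as $1$. Every cycle
passes through the vertex $1$, so no two cycles are disjoint. Therefore
$\det(I_k-GC)$ equals $1$ minus the sum of the weights of the cycles. The cycles
correspond to the partitions of $[k]$ into intervals, so this sum is
$f_\tau(X)$. In particular $\chi_{A+B_\tau}=\chi_A\cdot(1-T_\tau(A))$, and
Remarks~\ref{rem:basic}(3) applies.
\end{proof}

We say that $A$ \textbf{passes} $\tau$ if $T_\tau(A)=0$, and that it
\textbf{fails} $\tau$ otherwise. By Lemmas~\ref{lem:closed} and~\ref{lem:test},
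the members of $\mc L$ that pass a given family of tests form a closed set. If
two tests $\sigma,\tau$ are supported in disjoint sets of blocks, then their
concatenation $\sigma\tau$ is a test, and
\begin{equation}\label{eq:concat}
f_{\sigma\tau}=f_\sigma f_\tau .
\end{equation}

\begin{example}\label{ex:matching}
Let $\mc L=\mc D_n$ and let $\mu$ be a matching, that is, a nonempty set of
disjoint pairs in $[n]$. The difference steps on these pairs, in any order, form
a test, which we also call $\mu$. For $A=\diag(a_1,\dots,a_n)$,
\[
T_\mu(A)=\prod_{(i,j)\in\mu}\frac{a_i-a_j}{(x-a_i)(x-a_j)} .
\]
So $A$ fails $\mu$ if and only if every pair of $\mu$ has unequal entries. For
instance, if $n=4$ and $\mu=\{(1,2),(3,4)\}$, then
\[
B_\mu=\begin{bmatrix}0&0&1&1\\0&0&-1&-1\\1&1&0&0\\-1&-1&0&0\end{bmatrix},
\qquad \chi_{A+B_\mu}=\chi_A-(a_1-a_2)(a_3-a_4).
\]
\end{example}

\subsection{Diagonal matrices}

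The numerators in Example~\ref{ex:matching} are Specht polynomials for two-row
shapes. We use those indexed by noncrossing matchings, whose linear independence
is classical \cite{RTW}. Lemma~\ref{lem:criterion} needs more than independence,
and we obtain it by fixing an area.

\begin{theorem}\label{thm:diag}
Let $n\ge4$ and $k=\lfloor n/2\rfloor-1$. There is a closed set
$\mc V\subseteq\mc D_n$ with
\[
\ark(\mc V)\ge\frac1{k^2(k+1)}\binom{2k}k\ge c\,\frac{2^n}{n^{7/2}},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
A Dyck path is a function $h\colon\{0,\dots,2k\}\to\mathbb Z_{\ge0}$ with
increments $\pm1$ and $h(0)=h(2k)=0$. Reading the increments as parentheses
gives a matching $\mu_h$ of $[2k]$. Exactly $h(t)$ of its pairs have one element
at most $t$ and the other larger than $t$. The area $|h|=\sum_th(t)$ lies
between $k$ and $k^2$, and there are $\frac1{k+1}\binom{2k}k$ Dyck paths. Fix
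$s$ such that at least a fraction $k^{-2}$ of them have area $s$.

For a $k$-set $S\subseteq[2k]$, let $w_S(t)=|S\cap[t]|-|[t]\setminus S|$, and
let $h_S$ be the Dyck path $t\mapsto|w_S(t)|$. Call $S$ a transversal of a
matching if it contains exactly one element of each pair. We need two facts.
\begin{enumerate}
\item[(a)] If $S$ is a transversal of $\mu_h$, then $h_S\le h$ pointwise.
Indeed, the pairs contained in $[t]$ contribute zero to $w_S(t)$.
\item[(b)] The set $S$ is a transversal of $\mu_{h_S}$. Indeed, two matched
increments of $h_S$ lie in the same excursion of $w_S$ away from zero, so the
corresponding increments of $w_S$ have opposite signs.
\end{enumerate}

Let $\mc V$ be the closed set of diagonal matrices that pass all matchings in
$[n]$ with $k+1$ pairs, as well as all $\mu_h$ with $|h|<s$. We apply
Lemma~\ref{lem:criterion} to the matrices $B_{\mu_h}$ with $|h|=s$.

Given such an $h$, let $S$ be the set of its positive increments, so that
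$h_S=h$, and put $A=\sum_{i\in S}E_{ii}$. This matrix has only $k$ nonzero
entries, so it passes all matchings with $k+1$ pairs. By (a) it passes every
$\mu_{h'}$ with $|h'|<s$. Hence $A\in\mc V$, and $A$ fails $\mu_h$.

Now let $A\in\mc V$ be arbitrary. Some value $\lambda$ occurs at least $n-k$
times on its diagonal. Otherwise every value would occur at most
$\lceil n/2\rceil$ times. Listing equal entries consecutively and pairing the
$i$-th with the $(i+\lceil n/2\rceil)$-th would then give a matching with $k+1$
pairs that $A$ fails. Put $S=\{i:a_i\ne\lambda\}$, so that $|S|\le k$.

Suppose that $A$ fails $\mu_h$, where $|h|=s$. Each of the $k$ pairs meets $S$,
so $S$ is a $k$-subset of $[2k]$ and a transversal of $\mu_h$. By (b), $A$ fails
$\mu_{h_S}$, and therefore $|h_S|\ge s$. By (a), $h=h_S$. So $A$ fails at most
one of the chosen tests, and Lemma~\ref{lem:criterion} gives the first
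inequality. The second follows from Stirling's formula.
\end{proof}

Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:maindiag}. For
$n=26$ the theorem already gives a rank larger than $1444$, whereas $n^2=676$.

\subsection{Triangular matrices}

\begin{theorem}\label{thm:triang}
There are closed sets $\mc V_n\subseteq\mc R_n$ with
\[
\ark(\mc V_n)\ge\varphi^{\,2n-O(n^{2/3}\log n)}\qquad(n\to\infty).
\]
\end{theorem}

The proof has two parts. We first show that it suffices to find long sequences
of matrices and tests with a triangular pattern of failures, and then we
construct such sequences.

\begin{definition}
A \textbf{chain} of length $N$ in $\mc L$ consists of matrices
$A_1,\dots,A_N\in\mc L$ and tests $\tau_1,\dots,\tau_N$ such that $A_i$ fails
$\tau_i$ and passes $\tau_j$ for all $j>i$.
\end{definition}

The next proof takes a power of a chain and fixes the sum of the indices, a
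device familiar from the theory of Sperner capacity \cite{GKV}. What matters
here is that it controls all members of the resulting closed set.

\begin{lemma}\label{lem:power}
Suppose that $\mc L\subseteq\mc M_d$ has a chain of length $N$, and let
$n\ge\ell d$ with $\ell\ge1$. Then some closed set $\mc V\subseteq\mc R_n$ has
$\ark(\mc V)\ge N^{\ell-1}/\ell$.
\end{lemma}

\begin{proof}
We work in $\mc L'=\mc L^{\oplus\ell}\oplus\mc D_{n-\ell d}$. For
$\mathbf j=(j_1,\dots,j_\ell)\in[N]^\ell$, let $\tau_{\mathbf j}$ be the
concatenation of $\tau_{j_1},\dots,\tau_{j_\ell}$, where $\tau_{j_t}$ is placed
in the $t$-th summand. By \eqref{eq:concat}, a matrix fails $\tau_{\mathbf j}$
if and only if its $t$-th summand fails $\tau_{j_t}$ for every $t\le\ell$.

Write $|\mathbf j|=\sum_tj_t$, and choose $s$ so that at least $N^\ell/(\ell N)$
tuples satisfy $|\mathbf j|=s$. Let $\mc V$ be the closed set of members of
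$\mc L'$ that pass every $\tau_{\mathbf j}$ with $|\mathbf j|>s$.

Let $|\mathbf j|=s$. The matrix $A_{j_1}\oplus\dots\oplus A_{j_\ell}\oplus0$
fails $\tau_{\mathbf j}$, and it can fail $\tau_{\mathbf j'}$ only if
$\mathbf j'\le\mathbf j$ coordinatewise. So it belongs to $\mc V$.

Suppose that some $A\in\mc V$ fails both $\tau_{\mathbf j}$ and
$\tau_{\mathbf j'}$, where $|\mathbf j|=|\mathbf j'|=s$. Then it also fails the
test indexed by the coordinatewise maximum of $\mathbf j$ and $\mathbf j'$. This
maximum must have sum at most $s$, which forces $\mathbf j=\mathbf j'$. Now
apply Lemma~\ref{lem:criterion}.
\end{proof}

\begin{lemma}\label{lem:chain}
For $m,K\ge1$, the algebra $\mc R_m^{\oplus K}$ has a chain of length at least
$\varphi^{(2m-1)K}(K+1)^{-m}-1$.
\end{lemma}

\begin{proof}
Index the coordinates by points $(p,c)$, with level $p\in[m]$ and block
$c\in[K]$. A member of the algebra may have a nonzero entry in position
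$((p,c),(p',c'))$ only if $c=c'$ and $p\le p'$.

\smallskip
\emph{Configurations.}
A configuration $\gamma$ assigns to each block a family of pairwise disjoint
intervals $[i,j]\subseteq[m]$. An interval is an \emph{arc} if $i<j$ and a
\emph{loop} if $i=j$. It covers the points of its block at the levels
$i,\dots,j$. The number $g_m$ of families in a single block satisfies $g_0=1$
and $g_m=g_{m-1}+\sum_{r<m}g_r$. Hence $g_m$ is the Fibonacci number $F_{2m+1}$,
which is at least $\varphi^{2m-1}$.

Let $U_p$ be the set of blocks $c$ such that $(p,c)$ is not covered by an arc,
and let $S_p\subseteq U_p$ be the set of blocks with a loop at level $p$. Call
$\gamma$ \emph{good} if for every $p$ there is an injection
\[
\mu_p\colon S_p\to U_p\setminus S_p\quad\text{with}\quad\mu_p(c)>c .
\]
We fix a choice of $\mu_p$ that depends only on the pair $(U_p,S_p)$.

Such an injection exists exactly when every final segment of $U_p$ has at least
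as many elements outside $S_p$ as inside. If $|U_p|=u$, the ballot theorem shows
that $\binom u{\lfloor u/2\rfloor}\ge2^u/(K+1)$ subsets $S_p$ have this
property. Once the arcs are fixed, the sets $S_p\subseteq U_p$ can be chosen
independently. So there are at least $g_m^K(K+1)^{-m}$ good configurations. We
discard the empty one.

\smallskip
\emph{Matrices and tests.}
For a good $\gamma$, let $A_\gamma$ be the sum of the matrix units
$E_{(i,c),(j,c)}$ over all its intervals $[i,j]$, with $c$ the block of the
interval. The sequence $\tau_\gamma$ goes through the levels $p=1,\dots,m$, and
at level $p$ it consists of
\begin{itemize}
\item the arc steps on $((p,c),(j,c))$, for the arcs $[p,j]$, in increasing
order of their block $c$; followed by
\item the difference steps on $((p,c),(p,\mu_p(c)))$, for $c\in S_p$, in
increasing order of $c$.
\end{itemize}
In any one block, the arcs and the points used by difference steps are pairwise
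disjoint, and they are visited in increasing order of level. So the supports of
the steps are disjoint, \eqref{eq:test} holds, and $\tau_\gamma$ is a test.

\smallskip
\emph{The order.}
Put $\epsilon(p,c)=j$ if $[p,j]$ is an arc in block $c$, and $\epsilon(p,c)=0$
if no arc starts at $(p,c)$. Put $w_p=\sum_{c\in S_p}2^c$. The \emph{record} of
$\gamma$ is the sequence
\[
\epsilon(1,1),\dots,\epsilon(1,K),w_1,\ \dots,\
\epsilon(m,1),\dots,\epsilon(m,K),w_m .
\]
It determines $\gamma$, and we order configurations lexicographically by their
records. Each step of $\tau_\gamma$ belongs to one entry of the record, and the
steps occur in the order of their entries. The steps that belong to an entry are
determined by that entry and the preceding ones.

Let $\gamma'\le\gamma$ be good, and denote the data of $\gamma'$ by primes. Put
$X=(xI-A_{\gamma'})^{-1}$ and $G_{ab}=u_a^TXv_b$, where $(u_a,v_a)$ are the
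steps of $\tau_\gamma$. Row $(p,c)$ of $X$ is supported on $(p,c)$ and, if
$\epsilon'(p,c)\ne0$, on $(\epsilon'(p,c),c)$. It follows that
\begin{equation}\label{eq:rows}
G_{ab}=0\quad\text{for all }b\ne a
\end{equation}
whenever step $a$ is an arc step whose arc also belongs to $\gamma'$, or a
difference step whose points are not covered by arcs of $\gamma'$. In the first
case $G_{aa}=x^{-2}$. In the second case $G_{aa}\ne0$ if and only if exactly one
of the two points is a loop of $\gamma'$.

If $\gamma'=\gamma$, then $G$ is diagonal with nonzero diagonal entries. Hence
$A_\gamma$ fails $\tau_\gamma$.

Let $\gamma'<\gamma$, and consider the first entry in which the records differ.
The steps that belong to earlier entries satisfy \eqref{eq:rows}. So they are
singletons in every partition that contributes to $f_{\tau_\gamma}(X)$. There
are two cases.

Suppose that this entry is $\epsilon'(p,c)<\epsilon(p,c)=j$, and let $a$ be the
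arc step on $((p,c),(j,c))$. Then $u_a^TX$ is supported on points $(p',c)$ with
$p\le p'<j$. Every $v_b$ vanishes at these points, so $G_{ab}=0$ for all $b$. In
a contributing partition an interval has to begin at $a$. Therefore
$f_{\tau_\gamma}(X)=0$.

Suppose instead that this entry is $w'_p<w_p$. Then $U'_p=U_p$, so the
difference steps at level $p$ also satisfy \eqref{eq:rows}. If
$f_{\tau_\gamma}(X)\ne0$, then $G_{aa}\ne0$ for each of them. Thus $S'_p$ meets
each of the disjoint pairs $\{c,\mu_p(c)\}$, $c\in S_p$. Since $\mu_p(c)>c$,
this gives $w'_p\ge w_p$, a contradiction.

In both cases $A_{\gamma'}$ passes $\tau_\gamma$. So the nonempty good
configurations, in increasing order, give a chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triang}]
Take $m=K=\ell=\lfloor n^{1/3}\rfloor$. Lemma~\ref{lem:chain} gives a chain in
dimension $m^2$ whose length $N$ satisfies
$\log N\ge2m^2\log\varphi-O(m\log m)$. By Lemma~\ref{lem:power}, some closed set
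$\mc V_n\subseteq\mc R_n$ has
\[
\log\ark(\mc V_n)\ge(m-1)\log N-\log m\ge2m^3\log\varphi-O(m^2\log m).
\]
Since $m^3=n-O(n^{2/3})$, the theorem follows.
\end{proof}

Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:main}.

\subsection{Hermitian matrices}

Finite free probability is mostly concerned with Hermitian matrices, whereas the
matrices $B_\tau$ are nilpotent. One may therefore ask whether the rank becomes
polynomial if complements, closed sets and generating sets are all taken within
$\mc H_n$. The next theorem shows that it does not.

\begin{theorem}\label{thm:herm}
Let $k\ge2$ and let $n\ge6k^2+2k$ be even. There is a set $\mc V$ of real
diagonal matrices with the following properties.
\begin{enumerate}
\item $\mc V=\mc H_n\cap\mc C^\boxplus$ for some $\mc C\subseteq\mc H_n$.
\item For every $\mc A\subseteq\mc V$ with $|\mc A|<\binom{2k}k$, there is a
Hermitian matrix in $\mc A^\boxplus\setminus\mc V^\boxplus$.
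\end{enumerate}
Thus, for even $n\to\infty$, the maximal rank within $\mc H_n$ is at least
$2^{(\sqrt{2/3}-o(1))\sqrt n}$.
\end{theorem}

For $B\in\mc M_n$ put $P_B(y)=\det(\diag(y_1,\dots,y_n)-B)$, and let $\Sym$
denote the average over all permutations of the variables. Write
$\chi_B=\sum_jb_jx^{n-j}$, and let $\sigma_j$ be the elementary symmetric
polynomials. Then $\Sym P_B=\sum_jb_j\binom nj^{-1}\sigma_{n-j}(y)$. If
$A=\diag(a_1,\dots,a_n)$ and $y_l=x-a_l$, then
$\sigma_{n-j}(y)=\chi_A^{(j)}(x)/j!$. So \eqref{eq:conv} gives
\begin{equation}\label{eq:sym}
\chi_{A+B}(x)-(\chi_A\boxplus\chi_B)(x)=(P_B-\Sym P_B)(x-a_1,\dots,x-a_n).
\end{equation}

\begin{lemma}\label{lem:cayley}
Let $n=2L$, and let $W_1,\dots,W_L\in U(2)$ be such that $W_1\cdots W_L$ has
determinant $1$ and trace $0$. There is $B\in\mc H_n$ with the following
property. A real diagonal matrix $A=A_1\oplus\dots\oplus A_L$, with $2\times2$
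blocks $A_t$, is in FFP with $B$ if and only if
\[
\Tr(Z_1W_1\cdots Z_LW_L)=0\quad\text{for all real }x,
\]
where $Z_t=((x+\ii)I-A_t)((x-\ii)I-A_t)^{-1}$.
\end{lemma}

\begin{proof}
Let $U$ be the unitary matrix with the block $W_t$ in position $(t,t+1)$,
indices modulo $L$, and zero blocks elsewhere. For any diagonal matrix
$Z=\diag(z_1,\dots,z_n)=Z_1\oplus\dots\oplus Z_L$,
\[
\det(I-ZU)=\det(I_2-Z_1W_1\cdots Z_LW_L)=1-\theta(z)+z_1\cdots z_n,
\]
where $\theta(z)=\Tr(Z_1W_1\cdots Z_LW_L)$. The polynomial $\theta$ is
multiaffine and homogeneous, and it vanishes at $(1,\dots,1)$. Hence
$\Sym\theta=0$ and $\det(I-U)=2$.

Let $B=\ii(I+U)(I-U)^{-1}$, which is Hermitian. For $Y=\diag(y)$ we have
$(Y-B)(I-U)=(Y-\ii I)-(Y+\ii I)U$. With $z_j=(y_j+\ii)/(y_j-\ii)$, this gives
\[
P_B(y)=\frac12\big(1-\theta(z)+z_1\cdots z_n\big)\prod_j(y_j-\ii).
\]
Therefore $P_B-\Sym P_B=-\frac12\theta(z)\prod_j(y_j-\ii)$, and the lemma
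follows from \eqref{eq:sym}.
\end{proof}

We apply the lemma to iterated commutators. Their use for computing conjunctions
is due to Barrington \cite{Barrington}. The balanced word below is the solution
of the picture-hanging puzzle in \cite[Section 3.3]{Demaine}, where it is
credited to Lusby Taylor.

\begin{proof}[Proof of Theorem~\ref{thm:herm}]
Partition $[n]$ into classes $I_0,I_1,\dots,I_{2k}$ with $|I_r|=2k$ for $r\ge1$.
Then $|I_0|$ is even and at least $2k(k+1)$. Let $\mc E$ consist of the real
diagonal matrices that take a constant value $\alpha_r$ on each class $I_r$. For
$A\in\mc E$ put $\supp A=\{r\in[2k]:\alpha_r\ne\alpha_0\}$, and define
\[
\mc V=\{A\in\mc E:|\supp A|\le k\}.
\]
We claim that for each $S\subseteq[2k]$ with $|S|\in\{k,k+1\}$ there is a family
$\mc C_S\subseteq\mc H_n$ such that, for $A\in\mc E$,
\begin{equation}\label{eq:CS}
A\in\mc C_S^\boxplus\iff S\not\subseteq\supp A .
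\end{equation}

Define a word $\omega_S$ in letters $g_r^{\pm1}$, $r\in S$, recursively. Put
$\omega_{\{r\}}=g_r$ and $\omega_S=[\omega_{S'},\omega_{S''}]$, where $S'$ and
$S''$ partition $S$ and their sizes differ by at most one. The letters $g_r$ and
$g_r^{-1}$ together occur $2^d$ times, for some $d$ with
$1\le d\le\lceil\log_2|S|\rceil$. This number is even and at most $2k$.

We now arrange the coordinates in $L=n/2$ ordered pairs. Reading $\omega_S$ from
left to right, take a new pair from $I_r\times I_0$ for each letter $g_r$, and a
new pair from $I_0\times I_r$ for each letter $g_r^{-1}$. There are enough
coordinates, and an even number remains in each class. Pair the remaining
coordinates within their classes. By Remarks~\ref{rem:basic}(2), we may use
Lemma~\ref{lem:cayley} in this ordering of the coordinates.

For $A\in\mc E$ and real $x$, put $\zeta_r=(x+\ii-\alpha_r)/(x-\ii-\alpha_r)$
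and $D_r=\diag(\zeta_r,\zeta_0)\in U(2)$. The block $Z_t$ equals $D_r$ for a
letter $g_r$, equals $\zeta_0\zeta_rD_r^{-1}$ for a letter $g_r^{-1}$, and is
scalar for the remaining pairs. Note that $D_r$ is scalar if and only if
$\alpha_r=\alpha_0$.

Choose $C_r\in U(2)$ for $r\in S$, and a traceless $\Theta\in SU(2)$. Let
$Q_t=C_r$ if the $t$-th pair belongs to a letter $g_r^{\pm1}$, and $Q_t=I$
otherwise. Put
\[
W_t=Q_t^{-1}Q_{t+1}\quad(t<L),\qquad W_L=Q_L^{-1}\Theta Q_1 .
\]
The product of the $W_t$ is $Q_1^{-1}\Theta Q_1$, so Lemma~\ref{lem:cayley}
provides a Hermitian matrix. Let $\mc C_S$ consist of the matrices obtained from
all choices of the $C_r$ and $\Theta$. Up to a nonzero factor, the trace in the
lemma is
\begin{equation}\label{eq:word}
\Tr(\Omega\Theta),\qquad\text{where }\Omega\text{ is the value of }\omega_S
\text{ at }g_r=C_rD_rC_r^{-1}.
\end{equation}

If $S\not\subseteq\supp A$, then one of the $g_r$ is scalar for all $x$. Hence
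$\Omega=I$ and \eqref{eq:word} vanishes.

If $S\subseteq\supp A$, take $x=0$. Each $D_r$ is a nontrivial rotation in
$U(2)/U(1)\cong SO(3)$. Two nontrivial rotations can commute only if their axes
are equal or perpendicular. Suppose that $\omega_{S'}$ and $\omega_{S''}$ have
nonscalar values. Conjugating all letters of $S''$ by a suitable common unitary
matrix then makes their commutator nonscalar. By induction, the $C_r$ can be
chosen so that $\Omega$ is not scalar. The traceless members of $SU(2)$ span all
traceless matrices, so \eqref{eq:word} is nonzero for some $\Theta$. This proves
\eqref{eq:CS}.

Property (2) follows. If $\mc A\subseteq\mc V$ and $|\mc A|<\binom{2k}k$, then
some $k$-set $S$ is contained in the support of no member of $\mc A$. Thus
$\mc C_S\subseteq\mc A^\boxplus$. But $\mc V$ contains a matrix with support
$S$, so $\mc C_S\not\subseteq\mc V^\boxplus$.

For property (1), consider $B=uu^*$ with $\|u\|^2=n$. Then
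\[
P_B-\Sym P_B=-\sum_j(|u_j|^2-1)\prod_{l\ne j}y_l .
\]
By \eqref{eq:sym}, the matrices $uu^*$ with all $|u_j|=1$ are in FFP with every
diagonal matrix. Conversely, if $A$ is in FFP with all of them, then
\eqref{eq:trace} gives $u^*Au=\Tr A$ for all such $u$, which forces $A$ to be
diagonal. Next, if $u_j=\sqrt2$, $u_l=0$ and the other entries of $u$ are $1$,
then a diagonal $A$ is in FFP with $uu^*$ if and only if $a_j=a_l$. So there is
a family of Hermitian matrices whose complement in $\mc H_n$ is $\mc E$. Adding
to it the families $\mc C_S$ with $|S|=k+1$, we obtain $\mc C$.

The last assertion follows by taking $k$ as large as possible, so that
$k\sim\sqrt{n/6}$.
\end{proof}

\subsection{Conclusion}

The results above give the following picture.
\begin{enumerate}
\item The maximal additive rank is $2^{\Theta(n)}$. Its exponential growth rate
is exactly $2$ for sets of diagonal matrices, and strictly larger for sets of
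triangular matrices.
\item The quadratic bound suggested in \cite{ALR} is valid for irreducible sets.
By Proposition~\ref{pr:components}, the sets in Theorems~\ref{thm:diag}
and~\ref{thm:triang} have exponentially many irreducible components.
\item Two gaps remain open. In general we have only located the growth rate
between $\varphi^2$ and $4$. Within $\mc H_n$ our lower bound is superpolynomial
but not exponential, and the upper bound is that of Theorem~\ref{thm:upper}.
\end{enumerate}

\section{The multiplicative finite free rank}\label{sec:mult}

For $p=\sum_ka_kx^{n-k}$ and $q=\sum_kb_kx^{n-k}$, the multiplicative
convolution is
\[
p\boxtimes q=\sum_{k=0}^n(-1)^k\binom nk^{-1}a_kb_kx^{n-k}.
\]
Matrices $A$ and $B$ are in \textbf{multiplicative FFP} if
$\chi_{AB}=\chi_A\boxtimes\chi_B$. Complements $\mc A^\boxtimes$, closed sets
and generating sets are defined as before, and we write $\mrk(\mc V)$ for the
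least size of a generating set.

\begin{theorem}\label{thm:mult}
Let $n\ge4$, and let $\mc V$ range over the multiplicatively closed subsets of
$\mc M_n$. Then
\[
\varphi^{\,2n-O(n^{2/3}\log n)}\le\max_{\mc V}\mrk(\mc V)\le\binom{2n}n-n-1
\]
and
\[
c\,\frac{2^n}{n^{7/2}}\le\max_{\mc V\subseteq\mc D_n}\mrk(\mc V)\le2^n-n-1,
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
By the Cauchy--Binet formula, the coefficient of $x^{n-k}$ in
$\chi_{AB}-\chi_A\boxtimes\chi_B$ is a linear combination of the minors of $B$
of order $k$. It vanishes at $B=I$. As $A$ ranges over $\mc V$, these
coefficients therefore span a space of dimension at most
\[
\sum_{k=0}^n\left(\binom nk^2-1\right)=\binom{2n}n-n-1 .
\]
Choose a basis among them. The matrices $A$ from which the basis elements come
generate $\mc V$. For diagonal $A$ only principal minors occur, and the
dimension is at most $2^n-n-1$.

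For the lower bounds we use the same sets and tests as in
Section~\ref{sec:lower}. Lemma~\ref{lem:criterion} holds with the same proof. If
$B$ is nilpotent, then $\chi_A\boxtimes\chi_B=x^n$. For $i\neq j$ we have
$\chi_{AE_{ji}}=x^n-a_{ij}x^{n-1}$, so the algebras $\mc L$ are multiplicatively
closed. For $A\in\mc L$, Lemma~\ref{lem:test} gives
\[
\chi_{AB_\tau}(x)=x^n\big(1-f_\tau(x^{-1}A)\big).
\]
Thus $A$ and $B_\tau$ are in multiplicative FFP if and only if
$f_\tau(x^{-1}A)=0$, and we now take this as the meaning of passing $\tau$.

A diagonal matrix fails a matching under the same condition as in
Example~\ref{ex:matching}, so the proof of Theorem~\ref{thm:diag} is unchanged.
The proof of Lemma~\ref{lem:power} uses only \eqref{eq:concat}. In the proof of
Lemma~\ref{lem:chain}, put $X=x^{-1}A_{\gamma'}$. Row $(p,c)$ of $X$ is again
supported within $(p,c)$ and the end of the arc starting there, if there is one.
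Hence \eqref{eq:rows} holds in the same two cases. In the first case
$G_{aa}=x^{-1}$, and in the second $G_{aa}\ne0$ if and only if exactly one of
the two points is a loop. No other property of $X$ was used, so the bound of
Theorem~\ref{thm:triang} carries over.
\end{proof}

\end{document}
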